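\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\sym}[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ac}{\hat{A}}
\newcommand{\Bc}{\hat{B}}
\newcommand{\AKc}{\hat{A}_K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}

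\title{Feasibility of Variable-Horizon Model Predictive Control\\ with Interval Matrix Uncertainty Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks whether a recent robust Model Predictive Control (MPC) problem for interval matrix models can be solved without truncating its horizon, which is one of the decision variables.
The answer is negative: for a fixed single-input system with rational data and box constraints, no algorithm decides from which rational initial states the problem is feasible.
In this system the obstruction is due entirely to the offline matrix zonotope bounds, because the problem with exact error sets, whenever feasible, is feasible with zero input and a fixed horizon.
The proof shows that one convex polytope can force a delay line to simulate a counter machine.
Hence, even without uncertainty, reachability of a terminal set and membership in the maximal control invariant set are undecidable for linear systems with convex polytopic state and input constraints.
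On the positive side, if the offline bounds decay exponentially and the constraint and terminal polytopes are bounded neighborhoods of the origin, horizons of length $O(\log(1/\varepsilon))$ cover the feasible domain scaled by $1-\varepsilon$.
A double integrator shows that the decay requirement cannot be removed.
\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) computes its input by planning a trajectory that meets the constraints and ends in a terminal set. In variable-horizon MPC, the length of the plan is optimized as well. This is a classical way of obtaining recursive feasibility and finite-time convergence in the presence of uncertainty \cite{michalska,richards}.

Quartullo, Garulli and Leomanni \cite{qgl} have applied this idea to linear systems whose matrices lie in known intervals. They replace the exact prediction error sets with boxes, built from matrix zonotope bounds that are computed offline. For each horizon length, the resulting constraints are linear. The length itself, however, ranges over all positive integers. The guarantees in \cite{qgl} rest on the assumption that the problem is feasible at the initial time, while the simulations enumerate the horizons up to a value $N_{\max}$ chosen by the user. It is then natural to ask whether that assumption can be checked, or equivalently, whether one can compute a value of $N_{\max}$ beyond which an unsuccessful search may be abandoned.

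Many questions about unbounded time intervals are undecidable for piecewise affine and saturated systems \cite{koiran,saturated,survey}. Recently, L\"ofberg \cite{lofberg} proved that global asymptotic stability of linear MPC is undecidable. That result concerns the piecewise affine closed loop generated by a fixed horizon, for which feasibility is a linear program. In all these works, a nonlinear map is available to perform the branching of the simulated machine.

Less is known when the admissible transitions form a convex set. For linear systems with input constraints only, Fijalkow et al.\ \cite{fijalkow} showed that reachability is undecidable if the input set is a finite union of affine subspaces. For a convex polytope of inputs, they showed that it is at least as hard as the positivity problem for linear recurrences. The undecidability results in \cite{benamram} for loops defined by linear constraints use integer variables, together with a case distinction or an irrational coefficient. Over the reals, termination of such loops from all initial states is decidable in dimension two \cite{guilmant}. To the best of our knowledge, undecidability has not been established for a linear system with real variables and convex rational polytopic constraints. The difficulty is that every average of admissible transitions is admissible, so that a trajectory can follow a fraction of each branch of a test.

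In this paper, it is shown that such averages can be ruled out by constraints acting later in time. Counter values are stored as points of a parabola. Taking any fraction of a wrong branch moves the state across the tangent at the current point, and the following steps turn this into a constraint violation. Storing counters as negative powers is standard \cite{koiran}, and postponing the verification of zero tests is familiar from the theory of Petri nets \cite{petri}. The new element is a family of affine functions which carries out this verification inside a single convex polytope. It is then shown that the zonotopic bounds of \cite{qgl} can create this polytope in a plant whose only constraints are boxes.

The contribution is threefold: i) for a single-input delay line with bounded convex polytopic constraints, both variable-horizon feasibility and membership in the maximal control invariant set are undecidable; ii) there is a box-constrained interval system for which feasibility is trivial with the exact error sets and undecidable with the offline bounds; iii) for bounded constraint and terminal sets having the origin in their interior, a logarithmic horizon covers the feasible domain up to a prescribed scaling if the offline bounds decay exponentially, whereas no finite horizon need do so otherwise.

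Section~\ref{sec:notation} fixes the notation and the model of computation. Section~\ref{sec:problem} recalls the control problem and states the question. The main results are given in Section~\ref{sec:main}. An example with growing bounds is analyzed in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} closes with some open problems. The proofs of the theorems are collected in the appendix.

\section{Notation and preliminaries}
\label{sec:notation}

We first set out the conventions on matrices and sets, and then describe the machines used in the reductions.

\subsection{Notation and set operations}

Absolute values and inequalities act entrywise. The $i$th unit vector is $e_i$, and $\one$ is a vector of ones. For a matrix or vector $\Delta\geq 0$, we write $\sym{\Delta}=\{M:\ |M|\leq\Delta\}$. Sums $\oplus$ and products of sets are formed from all pairs of elements, and $\operatorname{conv}$ denotes the convex hull. For any vector $\xi$, one has $\sym{\Delta}\xi=\sym{\Delta|\xi|}$. A set of rational vectors is \emph{undecidable} if no algorithm, given a rational vector, always stops and correctly reports whether it belongs to the set.

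\subsection{Counter machines}

It is convenient to use machines that always count one counter all the way down to zero.

\begin{definition}\label{def:machine}
A \emph{sweep machine} consists of a finite set $Q$ and three maps $\nu:Q\to Q$, $\alpha:Q\to\NN$ and $\zeta:Q\to Q\cup\{\mathrm{stop}\}$, where $\NN=\{0,1,\ldots\}$. A configuration is a triple $(q,c,d)\in Q\times\NN\times\NN$. Its successor is
\begin{equation*}
\begin{array}{ll}
(\nu(q),\,c-1,\,d+\alpha(q)), & \text{if } c\geq 1,\\
(\zeta(q),\,d,\,0), & \text{if } c=0 \text{ and } \zeta(q)\neq\mathrm{stop}.
\end{array}
\end{equation*}
If $c=0$ and $\zeta(q)=\mathrm{stop}$, the configuration is \emph{halting}.
\end{definition}

The next statement is a form of Minsky's two-counter theorem.

\begin{proposition}\label{prop:machine}
There exist a sweep machine and a state $q_0\in Q$ such that the set of integers $c\geq1$ for which the machine halts from $(q_0,c,0)$ is undecidable.
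\end{proposition}
\emph{Proof.} There is a fixed register program whose halting, as a function of the initial register contents, is undecidable \cite[Chs.~11, 14]{minsky}. Each instruction increments a register, or decrements a register if it is positive and jumps otherwise, or stops. Following Minsky, store the registers as the exponents of distinct primes in one integer $c$. To each instruction we assign its own states, the first of which is entered with counters $(c,0)$.

An increment is a multiplication by a prime $p$. It is performed by one state with $\nu(q)=q$, $\alpha(q)=p$ and $\zeta(q)$ pointing to the next instruction.

For a conditional decrement, take $p$ states which form a cycle under $\nu$ and have $\alpha=1$. They copy $c$ into the second counter and finish in the state numbered $c \bmod p$. For a nonzero remainder, $\zeta$ points to the jump target. For a zero remainder, it points to a second cycle of $p$ states, with $\alpha=1$ in one of them and $\alpha=0$ in the others. This cycle passes $c/p$ to the next instruction.

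Finally, a stop instruction is one state with $\nu(q)=q$, $\alpha(q)=0$ and $\zeta(q)=\mathrm{stop}$. \qed

\section{Problem Formulation}
\label{sec:problem}

The setting is that of \cite{qgl}. The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad [A\ \ B]\in[\Ac\ \ \Bc]\oplus\sym{\Delta_S},\qquad \Delta_S=[\Delta_A\ \ \Delta_B],
\end{equation}
with constraints $x(k)\in\XX\subset\RR^n$ and $u(k)\in\UU\subset\RR^m$. A gain $K$ and a terminal set $\XX_f$ are given, and $\mathcal{A}_K$ denotes the set of all matrices $A+BK$ allowed by \eqref{eq:sys}. The first two assumptions below are those of \cite{qgl}. The third one excludes degenerate constraints.

\begin{assumption}\label{assum:K}
Every matrix in $\mathcal{A}_K$ is Schur.
\end{assumption}

\begin{assumption}\label{assum:RPI}
The terminal set satisfies $\mathcal{A}_K\XX_f\subseteq\XX_f\subseteq\XX$ and $K\XX_f\subseteq\UU$.
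\end{assumption}

\begin{assumption}\label{assum:sets}
The sets $\XX$, $\UU$ and $\XX_f$ are bounded convex polytopes containing the origin in their interior.
\end{assumption}

At the state $x$, the scheme of \cite{qgl} solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{N,\,v,\,z}\quad & \gamma N+\sum_{j=0}^{N-1}\ell\big(v(j)-Kz(j)\big)\\
\text{s.t.}\quad & z(0)=x,\qquad z(j+1)=\Ac z(j)+\Bc v(j), && j=0,\ldots,N-1\\
& z(j)\oplus\BB(j)\subseteq\XX, && j=0,\ldots,N\\
& v(j)\oplus K\BB(j)\subseteq\UU, && j=0,\ldots,N-1\\
& z(N)\oplus\BB(N)\subseteq\XX_f,\qquad N\in\{1,2,\ldots\},
\end{aligned}
\end{equation}
where $\gamma>0$ and $\ell\geq0$. Let $\xi(j)$ be the vector obtained by stacking $z(j)$ and $v(j)$. The tightening sets are
\begin{equation}\label{eq:tube}
\BB(j)=\bigoplus_{i=0}^{j-1}\II(j-1-i)\,\xi(i)=\sym{\beta(j)},\qquad
\beta(j)=\sum_{i=0}^{j-1}\Delta_I(j-1-i)\,|\xi(i)|,
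\end{equation}
with $\BB(0)=\{0\}$. The interval matrices $\II(j)=\sym{\Delta_I(j)}$ are obtained offline, by propagating a matrix zonotope for $j$ steps and taking its interval hull. Let $\AKc=\Ac+\Bc K$ and $\Delta_K=\Delta_A+\Delta_B|K|$. According to \cite[Lemma~1]{qgl}, their radii are
\begin{equation}\label{eq:kernel}
\Delta_I(j)=\sum_{i=0}^{j}|\AKc^{\,j-i}|\,F_i,\qquad F_0=\Delta_S,\qquad F_{j+1}=\Delta_K\Delta_I(j).
\end{equation}
For the purposes of this paper, \eqref{eq:kernel} may be taken as the definition of $\II(j)$.

Problem \eqref{eq:mpc} is introduced in \cite{qgl} as a tractable substitute for the \emph{exact problem}, in which $\BB(j)$ is replaced by the error set
\begin{equation}\label{eq:exact}
\ES(0)=\{0\},\qquad \ES(j+1)=\mathcal{A}_K\ES(j)\oplus\sym{\Delta_S}\xi(j).
\end{equation}
When $\Delta_S=0$, both reduce to the nominal variable-horizon problem.

Let $\HH(x)$ be the set of horizons $N$ for which the constraints of \eqref{eq:mpc} can be met. The feasible domain and its truncated version are
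\begin{equation*}
\FF=\{x:\ \HH(x)\neq\emptyset\},\qquad
\FF(N_{\max})=\{x:\ N\in\HH(x)\text{ for some }N\leq N_{\max}\}.
\end{equation*}
For rational data, the condition $N\in\HH(x)$ can be tested by linear programming. Moreover, once a plan of cost $J$ has been found, all horizons above $J/\gamma$ can be discarded. Therefore, enumeration of the horizons fails to terminate only if $x\notin\FF$. The question addressed hereafter is whether this case can be recognized, and how well $\FF(N_{\max})$ approximates $\FF$.

\section{Feasibility of the Variable-Horizon Problem}
\label{sec:main}

The idea is to feed the successive configurations of a machine into a delay line, one number at a time, and to design a polytope which admits no other input sequence.

Fix the machine of Proposition~\ref{prop:machine}, and set $L=|Q|+5$ and $n_0=2L$. A \emph{block} is a vector
$$
w=(\mu,\pi,g,h)\in\RR\times\RR^{Q}\times\RR^2\times\RR^2=\RR^L .
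$$
The \emph{code} of a configuration is the block
\begin{equation*}
\langle q,c,d\rangle=\big(2,\,e_q,\,\psi(c),\,\psi(d)\big),\qquad \psi(c)=\big(10^{-c},\,100^{-c}\big).
\end{equation*}
Its first entry marks the beginning of the block, and all its other entries lie in $[0,1]$. Notice that $\psi(0)=\one$ and $\psi(c+1)=E\psi(c)$, where $E=\operatorname{diag}(1/10,\,1/100)$. The two kinds of machine steps are represented by the following polytopes of pairs of blocks:
\begin{align}
\CC_q&=\Big\{\big((2,e_q,Eg,h),\ (2,e_{\nu(q)},g,E^{\alpha(q)}h)\big):\ g,h\in[0,1]^2\Big\},\label{eq:count}\\
\ZZ_q&=\Big\{\big((2,e_q,\one,h),\ (2,e_{\zeta(q)},h,\one)\big):\ h\in[0,1]^2\Big\}.\label{eq:zero}
\end{align}
If $\zeta(q)=\mathrm{stop}$, the second block in \eqref{eq:zero} is replaced by the zero block. The contents of the delay line between two block boundaries will lie in the box
$$
\mathcal{N}=\big\{s\in[-2,2]^{n_0}:\ |s_1|\leq1\big\}.
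$$
Finally, define
\begin{equation}\label{eq:P}
\PP=\operatorname{conv}\Big(\mathcal{N}\cup\bigcup_{q\in Q}\big(\CC_q\cup\ZZ_q\cup(-\CC_q)\cup(-\ZZ_q)\big)\Big),
\end{equation}
and let $\PP'$ be defined in the same way, omitting the sets $\pm\ZZ_q$ with $\zeta(q)=\mathrm{stop}$. Both are symmetric rational polytopes, and
\begin{equation}\label{eq:sandwich}
[-1,1]^{n_0}\subseteq\PP'\subseteq\PP\subseteq[-2,2]^{n_0}.
\end{equation}
The delay line is the single-input system
\begin{equation}\label{eq:delay}
s(k+1)=Ds(k)+e_{n_0}u(k),\qquad Ds=(s_2,\ldots,s_{n_0},0).
\end{equation}
The first result needs no uncertainty at all.

\begin{theorem}\label{thm:nominal}
Consider system \eqref{eq:delay} with $\Delta_S=0$, $K=0$, $\UU=[-2,2]$ and $\XX_f=[-1,1]^{n_0}$. Assumptions~\ref{assum:K}-\ref{assum:sets} hold for both $\XX=\PP$ and $\XX=\PP'$. Moreover:
\begin{itemize}
\item[(i)] For $\XX=\PP$, the set of rational points of $\FF$ is undecidable.
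\item[(ii)] For $\XX=\PP'$, the set of rational points of the maximal control invariant set is undecidable. This set consists of the states from which some input sequence in $\UU$ keeps the state in $\XX$ forever.
\end{itemize}
\end{theorem}
\emph{Proof.} The argument is given in Appendix~\ref{app:nominal}. \qed

\begin{remark}
Item (i) applies to every robust scheme which reduces to the nominal variable-horizon problem when the uncertainty vanishes. Item (ii) can also be read as the undecidability of termination, from a given initial state, for a loop over the reals defined by a conjunction of rational linear inequalities. The state constraints are essential to the construction. Thus, the case of convex input constraints alone, considered in \cite{fijalkow}, is not settled here.
\end{remark}

In Theorem~\ref{thm:nominal}, the machine is written into the state constraint. The next result shows that it can instead be produced by the bounds \eqref{eq:kernel}, in a plant for which constrained control presents no difficulty.

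\begin{theorem}\label{thm:tube}
There exists a single-input system \eqref{eq:sys} with rational data, $\Delta_B=0$, $K=0$, $\XX=[-2,2]^n$, $\UU=[-2,2]$ and a box $\XX_f$, which satisfies Assumptions~\ref{assum:K}-\ref{assum:sets} and has the following properties:
\begin{itemize}
\item[(i)] Every admissible matrix $A$ is nilpotent, and $\II(j)=\{0\}$ for all $j\geq3$.
\item[(ii)] Whenever the exact problem is feasible at a state $x$, it is feasible with $N=n$ and $v=0$.
\item[(iii)] The set of rational points of $\FF$ is undecidable. This remains true if attention is restricted to states at which the exact problem is feasible.
\end{itemize}
In particular, no algorithm returns, for every rational $x$, an integer $N_{\max}(x)$ such that $x\in\FF$ implies $x\in\FF(N_{\max}(x))$.
\end{theorem}
\emph{Proof.} The system is constructed in Appendix~\ref{app:tube}. \qed

Hence, the approximation which makes each fixed horizon tractable can make the search over the horizons unsolvable. Let us now show that the search becomes short if a thin layer of the feasible domain is given up, provided that the offline bounds decay.

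\begin{assumption}\label{assum:decay}
There exist $c_0>0$ and $\lambda_0\in(0,1)$ such that $\|\Delta_I(j)\|_\infty\leq c_0\lambda_0^j$ for all $j\geq0$.
\end{assumption}

\begin{theorem}\label{thm:margin}
Under Assumptions~\ref{assum:K}-\ref{assum:decay}, there exist constants $\tau_0$ and $\tau_1$, depending only on the system, the gain and the three polytopes, such that for every $\varepsilon\in(0,1)$
\begin{equation*}
(1-\varepsilon)\FF\subseteq\FF(N_{\max})\qquad\text{whenever}\qquad N_{\max}\geq\tau_0+\tau_1\ln(1/\varepsilon).
\end{equation*}
\end{theorem}
\emph{Proof.} A suitable plan is built in Appendix~\ref{app:margin}. \qed

Consequently, testing $O(1+\log(1/\varepsilon))$ horizons at the state $(1-\varepsilon)x$ either yields a feasible plan for that state or certifies that $x\notin\FF$. The systems of Theorems~\ref{thm:nominal} and \ref{thm:tube} satisfy Assumption~\ref{assum:decay}, so their undecidability concerns exact feasibility and disappears when such a margin is allowed.

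\begin{remark}
Theorem~\ref{thm:margin} adapts a convexity argument known for nominal systems \cite{gutman,boccia} to the tightening \eqref{eq:tube}, which depends on the whole past of the plan. The logarithmic order cannot be improved. Indeed, for $x(k+1)=2x(k)+u(k)$ with $K=-2$, $\XX=\UU=[-1,1]$ and $\XX_f=[-1/2,1/2]$, one has $\FF=(-1,1)$ and $\FF(N_{\max})=\{x:\ |x|\leq1-2^{-N_{\max}-1}\}$.
\end{remark}

\begin{remark}\label{rem:smallgain}
Let $G(\theta)=\sum_{j\geq0}\theta^j|\AKc^{\,j}|$. Under Assumption~\ref{assum:K}, Assumption~\ref{assum:decay} holds if $\Delta_KG(1)$ has spectral radius less than one, which is an $\ell_1$ small-gain condition of the type studied in \cite{khammash}. To see this, choose $\theta>1$ such that $G(\theta)$ is finite and $\theta\Delta_KG(\theta)$ is Schur. By \eqref{eq:kernel}, the sums $\Sigma_J=\sum_{j\leq J}\theta^jF_j$ obey $\Sigma_{J+1}\leq\Delta_S+\theta\Delta_KG(\theta)\Sigma_J$, and are therefore bounded. The claim follows from $\theta^j\Delta_I(j)\leq G(\theta)\Sigma_j$.
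\end{remark}

\section{Illustrative example}
\label{sec:example}

This section shows that Assumption~\ref{assum:decay} does not follow from the other assumptions, and that Theorem~\ref{thm:margin} fails without it. Consider a double integrator with a $25\%$ uncertainty on the input gain and a nominally deadbeat feedback, namely
\begin{equation*}
\Ac=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
\Bc=\begin{bmatrix}0\\1\end{bmatrix},\quad
\Delta_A=0,\quad
\Delta_B=\begin{bmatrix}0\\1/4\end{bmatrix},\quad
K=\begin{bmatrix}-1&-2\end{bmatrix}.
\end{equation*}
For $R\geq60$, let
$$
\XX=[-R,R]\times[-2,2],\qquad \UU=[-3,3],\qquad \XX_f=\{x:\ |x_1|\leq1,\ |x_1+x_2|\leq1\}.
$$
In the coordinates $(p,p')=(x_1,x_1+x_2)$, a gain error $|\delta|\leq1/4$ gives the closed-loop map $(p,p')\mapsto(p',-\delta(2p'-p))$. This map does not increase $\max\{|p|,|p'|\}$, and two steps multiply this quantity by at most $3/4$. Moreover, $|x_2|\leq2$ and $|Kx|=|2p'-p|\leq3$ on $\XX_f$. Hence, Assumptions~\ref{assum:K}-\ref{assum:sets} hold.

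\begin{proposition}\label{prop:example}
Let $\sigma\in(0,1]$ and $R\geq60/\sigma$. For the above system, there is no finite $N_{\max}$ such that $\sigma\FF\subseteq\FF(N_{\max})$. Furthermore, $\FF$ is not convex, and there are states for which $\HH(x)$ is nonempty and finite.
\end{proposition}
\emph{Proof.} All the entries of $|\AKc|$ are equal to one, and $\AKc^2=0$. By \eqref{eq:kernel}, only the last column of $\Delta_I(j)$ is nonzero. It is equal to $(f_{j-1},\,f_j+f_{j-1})$, where
$$
f_{-1}=0,\qquad f_0=\tfrac14,\qquad f_{j+1}=\tfrac14\,(2f_j+3f_{j-1}).
$$
Since $f_1=\frac18$ and $\frac14(2\cdot\frac98+3)\geq(\frac98)^2$, induction gives $f_j\geq\frac19(\frac98)^j$ for $j\geq0$. The sequence $j(\frac89)^j$ attains its maximum at $j=8$, and thus $j/f_j\leq72(\frac89)^8<29$.

Now, let $N\in\HH(x)$. The terminal constraint implies $|z_1(N)|\leq1$ and
$$
\sum_{i=0}^{N-1}f_{N-1-i}\,|v(i)|\leq\beta_2(N)\leq1.
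$$
As $z_1(N)=x_1+Nx_2+\sum_{i=0}^{N-1}(N-1-i)v(i)$, one gets
\begin{equation}\label{eq:coast}
|x_1+Nx_2|\leq30 .
\end{equation}
For an integer $T\geq R$, set $x^{(T)}=(R,-R/T)$. The input $v=0$ generates no tightening and brings both $x^{(T)}$ and $\sigma x^{(T)}$ to $\XX_f$ in $T$ steps, without leaving $\XX$. Hence, $x^{(T)}\in\FF$, while \eqref{eq:coast} and $\sigma R\geq60$ give
$$
T\in\HH(\sigma x^{(T)})\subseteq[T/2,\,3T/2].
$$
This proves the last claim, and letting $T$ grow proves the first one.

Finally, $(-1,1)\in\FF$, with $N=1$ and $v=0$. For large $T$, the segment joining this point to $x^{(T)}$ contains a point with $x_2=0$ and $x_1>30$, which violates \eqref{eq:coast} for every $N$. \qed

In this example, the growing bounds allow significant inputs only near the end of the plan, so the system must coast until it is close to the origin. As a result, lengthening the horizon can destroy feasibility, and the convex hull of feasible initial states can contain infeasible ones.

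\section{Conclusions}
\label{sec:conclusions}

Initial feasibility of variable-horizon MPC with interval matrix uncertainty has been shown to be undecidable, already for one fixed single-input system with box constraints. The same holds without uncertainty if the state constraint is a general convex polytope. When the offline bounds decay exponentially and the constraint and terminal sets are bounded neighborhoods of the origin, a logarithmic horizon recovers the feasible domain up to any prescribed scaling. The test in Remark~\ref{rem:smallgain} is therefore worth including in the design of the feedback gain.

No effort has been made to reduce the state dimension, and the smallest dimension in which feasibility is undecidable remains to be found. It is also left open whether feasibility up to a margin is decidable when the offline bounds do not decay.

\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

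For $c\in\NN$ and a block $w=(\mu,\pi,g,h)$, define the affine function
\begin{equation*}
\phi_c(w)=100^c\big(g_2+5(2-\mu)\big)-2\cdot10^c\,g_1+1 .
\end{equation*}
For $\mu=2$, the equation $\phi_c=0$ describes the tangent to the parabola $g_2=g_1^2$ at $\psi(c)$. In particular,
\begin{equation}\label{eq:tangent}
\phi_c(\langle q,c,d\rangle)=0 .
\end{equation}
The convex sets appearing in the union \eqref{eq:P} will be called \emph{pieces}. Every point of $\PP$ is a convex combination of points taken one from each piece. The pieces $\mathcal{N}$, $-\CC_q$ and $-\ZZ_q$ are all contained in
$$
\mathcal{O}=\big\{s\in[-2,2]^{n_0}:\ s_1\leq1\big\}.
$$

\begin{lemma}\label{lem:phi}
The following properties hold for pairs of blocks $(w,w')$.
\begin{itemize}
\item[(i)] One has $\phi_0(w)\geq0$ on $\PP$.
\item[(ii)] For $c\geq1$, the affine function $\phi_c(w)-\phi_{c-1}(w')$ is zero on each $\CC_q$ and strictly positive on every other piece. Hence, it is nonnegative on $\PP$.
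\end{itemize}
\end{lemma}
\emph{Proof.} Let $t=10^c\geq1$. On $\ZZ_q$, one has $\phi_c(w)=(t-1)^2$. On $\mathcal{O}$, the entries of $w$ satisfy $g_2+5(2-\mu)\geq3$ and $g_1\leq2$, so that $\phi_c(w)\geq3t^2-4t+1\geq(t-1)^2$. Therefore,
\begin{equation}\label{eq:lower}
\phi_c(w)\geq(t-1)^2\quad\text{on every piece other than the sets }\CC_q .
\end{equation}
On $\CC_q$, the block $w$ has $\mu=2$, $g_1\leq1/10$ and $g_2\geq0$, which gives $\phi_0(w)\geq4/5$. Together with \eqref{eq:lower} for $c=0$, this proves (i).

Let now $c\geq1$. With the parametrization \eqref{eq:count} of $\CC_q$, both $\phi_c(w)$ and $\phi_{c-1}(w')$ are equal to $100^{c-1}g_2-2\cdot10^{c-1}g_1+1$. On the other pieces, $w'\in[-2,2]^L$ and $t\geq10$ yield
$$
\phi_{c-1}(w')\leq22\left(\frac{t}{10}\right)^2+4\,\frac{t}{10}+1\leq27\left(\frac{t}{10}\right)^2<81\left(\frac{t}{10}\right)^2\leq(t-1)^2 .
$$
Then, (ii) follows from \eqref{eq:lower}. \qed

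\begin{lemma}\label{lem:rigid}
Let $w_0,w_1,\ldots$ be an infinite sequence of blocks such that $w_0=\langle q,c,d\rangle$ and $(w_k,w_{k+1})\in\PP$ for all $k\geq0$. If $(q,c,d)$ is not halting, then $w_1$ is the code of its successor. If it is halting, then $(w_0,w_1)\notin\PP'$.
\end{lemma}
\emph{Proof.} Take any representation of $(w_0,w_1)$ as a convex combination of points of the pieces.

\textbf{Case 1 ($c\geq1$):} By \eqref{eq:tangent} and Lemma~\ref{lem:phi},
$$
0=\phi_c(w_0)\geq\phi_{c-1}(w_1)\geq\cdots\geq\phi_0(w_c)\geq0,
$$
where the last inequality uses $(w_c,w_{c+1})\in\PP$. Thus, $\phi_c(w_0)=\phi_{c-1}(w_1)$. By item (ii) of Lemma~\ref{lem:phi}, only pieces of the form $\CC_{q'}$ have positive weight. Since the component $\pi$ of $w_0$ is $e_q$, the whole weight lies on $\CC_q$. Then, \eqref{eq:count} gives $w_1=\langle\nu(q),\,c-1,\,d+\alpha(q)\rangle$.

\textbf{Case 2 ($c=0$):} The first entry of $w_0$ is $2$, whereas this entry is at most $1$ on $\mathcal{O}$ and is equal to $2$ on the remaining pieces. Hence, the pieces contained in $\mathcal{O}$ have zero weight. Similarly, the entry $g_1$ of $w_0$ is $1$, whereas it is at most $1/10$ on the sets $\CC_{q'}$ and is equal to $1$ on the sets $\ZZ_{q'}$. So the former have zero weight, and $\pi=e_q$ leaves only $\ZZ_q$. If $\zeta(q)\neq\mathrm{stop}$, then \eqref{eq:zero} gives $w_1=\langle\zeta(q),d,0\rangle$. Otherwise, every representation uses a piece which is omitted from $\PP'$, and hence $(w_0,w_1)\notin\PP'$. \qed

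\subsection{Proof of Theorem~\ref{thm:nominal}}\label{app:nominal}

The matrix $D$ is nilpotent and maps $[-1,1]^{n_0}$ into itself. In view of \eqref{eq:sandwich}, Assumptions~\ref{assum:K}-\ref{assum:sets} hold. For $c\geq1$, consider the rational initial state
\begin{equation*}
s^{(c)}=(0,w_0)\in\RR^L\times\RR^L,\qquad w_0=\langle q_0,c,0\rangle .
\end{equation*}
Given an infinite input sequence, let $w_k=(u((k-1)L),\ldots,u(kL-1))$ for $k\geq1$. The state $s(j)$ consists of the entries $j+1,\ldots,j+2L$ of the concatenation $(0,w_0,w_1,\ldots)$. In particular,
\begin{equation}\label{eq:aligned}
s((k+1)L)=(w_k,w_{k+1}),\qquad k\geq0 .
\end{equation}

\emph{The faithful input.} Choose $w_k$ as the code of the $k$th configuration of the run from $(q_0,c,0)$, and choose all blocks after a halting configuration equal to zero. These inputs belong to $\UU$. Whenever $w_k$ is a code, the state \eqref{eq:aligned} lies in some $\CC_q$ or $\ZZ_q$. At all other times, the first entry of the state is in $[0,1]$, so the state lies in $\mathcal{N}$. Therefore, the trajectory stays in $\PP$. If the machine halts, the trajectory reaches the origin. If it does not halt, no piece with $\zeta(q)=\mathrm{stop}$ among the sets $\ZZ_q$ is needed, and the trajectory stays in $\PP'$.

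\emph{Item (i).} If the machine halts, the faithful input shows that $s^{(c)}\in\FF$. Conversely, let $s^{(c)}\in\FF$ and extend a feasible plan by zero inputs. Since $\XX_f\subseteq\PP$ is invariant, the resulting trajectory stays in $\PP$ forever, and its blocks $w_k$ are eventually zero. If the machine did not halt, \eqref{eq:aligned} and repeated use of Lemma~\ref{lem:rigid} would show that every $w_k$ is a code, and hence nonzero. Thus,
\begin{equation}\label{eq:reduction}
s^{(c)}\in\FF\quad\Longleftrightarrow\quad\text{the machine halts from }(q_0,c,0),
\end{equation}
and Proposition~\ref{prop:machine} gives the claim.

\emph{Item (ii).} If the machine does not halt, the faithful input keeps the state in $\PP'$ forever. Conversely, suppose that some input does so. By Lemma~\ref{lem:rigid}, the blocks $w_k$ follow the run of the machine, and none of them is the code of a halting configuration. Hence, $s^{(c)}$ belongs to the maximal control invariant set if and only if the machine does not halt. \qed

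\subsection{Proof of Theorem~\ref{thm:tube}}\label{app:tube}

Since $\PP$ is a symmetric rational polytope with the origin in its interior, it can be written as $\PP=\{s:\ \|Hs\|_\infty\leq1\}$, with a rational matrix $H$ having $l$ rows. By \eqref{eq:sandwich},
\begin{equation}\label{eq:Hnorm}
\|Hs\|_\infty\leq\|s\|_\infty\quad\text{for all }s .
\end{equation}
Let the state be $x=(s,y,a,b,r)$, where $y,r\in\RR^l$, $a=(a_1,\ldots,a_l)$, $b=(b_1,\ldots,b_l)$ and $a_i,b_i\in\RR^2$. Thus, $n=n_0+6l$. The dynamics are
\begin{equation}\label{eq:cascade}
\begin{aligned}
s(k+1)&=Ds(k)+e_{n_0}u(k), &\qquad y(k+1)&=Hs(k),\\
a_i(k+1)&=\delta_i\,y_i(k), &\qquad b_i(k+1)&=Wa_i(k), &\qquad r_i(k+1)&=\eta_i^Tb_i(k),
\end{aligned}
\end{equation}
where the vectors $\delta_i,\eta_i\in[-1,1]^2$ collect the uncertain entries, whose nominal value is zero, and
\begin{equation*}
W=\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
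\end{equation*}
The construction relies on the two identities
\begin{equation}\label{eq:W}
\|Wa_i\|_1=\|a_i\|_\infty,\qquad |W|\one=\one .
\end{equation}
The first makes the true gain from $y_i$ to $r_i$ at most one, while the second makes its offline bound equal to two.

Let $\XX_f$ be the box in which the entries of $s,y,a,b$ are bounded by $1$ and those of $r$ by $2$. By \eqref{eq:Hnorm} and \eqref{eq:W}, it is robustly invariant under $u=0$. The interconnection \eqref{eq:cascade} has no cycles, so every admissible $A$ is nilpotent. Hence, Assumptions~\ref{assum:K}-\ref{assum:sets} hold.

\emph{Offline bounds.} Here $\AKc=\Ac$ and $\Delta_K=\Delta_A$. The recursion \eqref{eq:kernel} acts on each column separately, and only the columns of $\Delta_S$ indexed by $y$ and $b$ are nonzero. Let $\one_{a_i}$, $\one_{b_i}$ and $\one_{r_i}$ be the indicator vectors of the corresponding coordinates. The columns of $\Ac$ indexed by $b$ and $r$ vanish, as do the columns of $\Delta_A$ indexed by $a$ and $r$. For the column indexed by $y_i$, one finds that $F_0,F_1,F_2,F_3,\ldots$ are equal to $\one_{a_i},\,0,\,2\cdot\one_{r_i},\,0,\ldots$, and hence
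\begin{equation}\label{eq:columns}
\Delta_I(0),\ \Delta_I(1),\ \Delta_I(2),\ \Delta_I(3),\ldots\quad\text{are equal to}\quad \one_{a_i},\ \one_{b_i},\ 2\cdot\one_{r_i},\ 0,\ldots
\end{equation}
Each column indexed by an entry of $b_i$ is equal to $\one_{r_i}$ for $j=0$ and vanishes afterwards. This completes the proof of (i).

\emph{Exact problem.} Feasibility requires $x\in\XX$. It also requires $\|b_i(0)\|_1\leq2$ for all $i$, because the coordinate $r_i$ of $z(1)\oplus\ES(1)$ ranges over $[-\|b_i(0)\|_1,\|b_i(0)\|_1]$. Let us show that these conditions make $v=0$ feasible.

The errors in $s$ and $y$ are zero, and the nominal values of these coordinates stay in $[-2,2]$ by \eqref{eq:Hnorm}. For $j\geq1$, the nominal value of $a_i(j)$ is zero and the entries of its error are bounded by $|y_i(j-1)|\leq2$. The vector $b_i(j)$ has zero error for $j\leq1$ and zero nominal value for $j\geq2$. In either case, its remaining part has $1$-norm at most $2$, by the initial condition for $j=0$ and by \eqref{eq:W} for $j\geq1$. Therefore, only one of the two terms in \eqref{eq:exact} contributes to $r_i(j+1)$, and $|r_i(j+1)|\leq2$. All the state constraints are thus satisfied.

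Finally, the nominal value of $s(j)$ vanishes for $j\geq n_0$, so that $z(j)\oplus\ES(j)=\{0\}$ for $j\geq n_0+4$. As $n\geq n_0+4$, item (ii) follows.

\emph{Problem \eqref{eq:mpc}.} Take $x=(s^{(c)},0,0,0,0)$, at which the exact problem is feasible by the previous step. Along any plan, the nominal values of $a$, $b$ and $r$ are zero. Denote the other nominal components by $s(j)$ and $y(j)$, with $y(j)=0$ for $j\leq0$. By \eqref{eq:tube} and \eqref{eq:columns}, the box $\BB(j)$ has zero radius in the coordinates $s$ and $y$, while its radii in the coordinates of $a_i$, $b_i$ and $r_i$ are, respectively,
$$
|y_i(j-1)|,\qquad |y_i(j-2)|,\qquad 2\,|y_i(j-3)| .
$$
The state constraints on $r$ then impose $\|y(j)\|_\infty\leq1$ for $j\leq N-3$. The terminal constraints on $b$, $a$ and $y$ impose the same bound for $j=N-2$, $N-1$ and $N$. Since $y(j+1)=Hs(j)$, every feasible plan satisfies
\begin{equation}\label{eq:equiv}
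s(j)\in\PP\quad\text{for } j=0,\ldots,N-1,\qquad s(N)\in[-1,1]^{n_0}.
\end{equation}
Conversely, \eqref{eq:equiv} implies all the constraints of \eqref{eq:mpc}. Indeed, it gives $\|y(j)\|_\infty\leq1$ and $\|s(j)\|_\infty\leq2$ for $j\leq N$, and $v(j)$ is the last entry of $s(j+1)$.

Conditions \eqref{eq:equiv} are equivalent to the constraints of the problem in Theorem~\ref{thm:nominal}(i). By \eqref{eq:reduction}, $x$ is feasible if and only if the machine halts from $(q_0,c,0)$, which proves (iii). If $N_{\max}(x)$ were computable, finitely many linear programs would decide whether $x\in\FF$, contradicting (iii). \qed

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

By Assumption~\ref{assum:sets}, the sets $\XX$, $\UU$ and $\XX_f$ can be described by inequalities $H_xx\leq\one$, $H_uu\leq\one$ and $H_fx\leq\one$. For a nominal trajectory $\xi$, let $\Gamma_j(\xi)$ be the largest entry of the two vectors
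$$
H_xz(j)+|H_x|\,\beta(j),\qquad H_uv(j)+|H_uK|\,\beta(j),
$$
and let $\Gamma^f_j(\xi)$ be the largest entry of $H_fz(j)+|H_f|\,\beta(j)$. The state and input constraints at step $j$ read $\Gamma_j\leq1$, and the terminal constraint reads $\Gamma^f_N\leq1$. By \eqref{eq:tube}, these functions are convex and positively homogeneous, and they depend only on $\xi(0),\ldots,\xi(j)$.

\emph{Switching to the linear feedback.} Let $\xi$ be a feasible plan of length $N$ from $x$. For $0\leq i\leq N$, let $\xi^i$ be the infinite nominal trajectory which uses the inputs of $\xi$ before time $i$ and $v=Kz$ from time $i$ on. Then,
\begin{equation}\label{eq:before}
\Gamma_j(\xi^i)\leq1\qquad\text{for } j<i .
\end{equation}
The matrix $\AKc$ is Schur. After increasing $c_0$ and $\lambda_0<1$ if necessary, one also has $\|\AKc^{\,j}\|_\infty\leq c_0\lambda_0^j$. Since $0\in\BB(j)$, the states and inputs of $\xi$ lie in the bounded sets $\XX$ and $\UU$. Hence, there is a constant $c_1$, independent of the plan and of $i$, such that $\|\xi^i(j)\|_\infty\leq c_1$ for $j<i$ and $\|\xi^i(j)\|_\infty\leq c_1\lambda_0^{j-i}$ for $j\geq i$. Substitution into \eqref{eq:tube} shows that, along $\xi^i$,
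$$
\|\beta(j)\|_\infty\leq c_0c_1\lambda_0^{j-i}\left(\frac{1}{1-\lambda_0}+\frac{j-i}{\lambda_0}\right)\qquad\text{for } j\geq i .
$$
Fix $\lambda\in(\lambda_0,1)$. It follows that there is a constant $C\geq1$, independent of the plan and of $i$, such that
\begin{equation}\label{eq:after}
\max\big\{\Gamma_j(\xi^i),\,\Gamma^f_j(\xi^i)\big\}\leq C\lambda^{j-i}\qquad\text{for } j\geq i .
\end{equation}
Choose an integer $M_0\geq1$ with $C\lambda^{M_0}\leq1$, and set
$$
\kappa=\frac{1-\lambda}{C},\qquad M_1=\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1+\kappa)}\right\rceil .
$$

\textbf{Case 1 ($N\leq M_1$):} By homogeneity, $(1-\varepsilon)\xi$ is a feasible plan of length $N$ from $(1-\varepsilon)x$.

\textbf{Case 2 ($N>M_1$):} Define $\sigma_i=\min\{1,\,\varepsilon(1+\kappa)^i\}$ and $\omega_i=\sigma_{i+1}-\sigma_i$. These weights satisfy $0\leq\omega_i\leq\kappa\sigma_i$, vanish for $i\geq M_1$, and add up to $1-\varepsilon$. Therefore,
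$$
\tilde\xi=\sum_{i=0}^{M_1-1}\omega_i\,\xi^i
$$
is a nominal trajectory starting from $(1-\varepsilon)x$. By convexity, homogeneity, \eqref{eq:before} and \eqref{eq:after}, for every $j$ one has
$$
\Gamma_j(\tilde\xi)\leq\sum_{i>j}\omega_i+\sum_{i\leq j}\kappa\sigma_i\,C\lambda^{j-i}\leq(1-\sigma_{j+1})+\sigma_j\leq1 .
$$
Moreover, \eqref{eq:after} gives $\Gamma^f_{M_0+M_1}(\tilde\xi)\leq C\lambda^{M_0}\leq1$. Thus, $\tilde\xi$ is feasible with horizon $M_0+M_1$.

In both cases, $(1-\varepsilon)x\in\FF(M_0+M_1)$. The statement follows with $\tau_0=M_0+1$ and $\tau_1=1/\ln(1+\kappa)$. \qed

\end{document}
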